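# An Elementary Existence Proof for Variational-Like Inequalities with Weakly Relaxed η-α Monotone Mappings

Claude

*Autonomous unpublished manuscript*

We give a short proof of the Kutbi–Sintunavarat existence theorem for variational-like inequalities with weakly relaxed η-α monotone mappings in reflexive Banach spaces, under its original hypotheses. One argument covers both bounded sets and, under weak η-coercivity, unbounded sets. It uses weak compactness and a parity count, and it invokes no KKM or fixed-point theorem. The same argument applies to semimonotone mappings in a bidual space, provided that closedness and lower semicontinuity hold in the weak* topology and each $\eta(\cdot,y)$ is bounded on bounded sets.

## 1. Introduction

A variational-like inequality arises from a variational inequality when the difference $y-x$ is replaced by a mapping $\eta(y,x)$. Fang and Huang [1] solved such problems for relaxed η-α monotone mappings in reflexive Banach spaces. Kutbi and Sintunavarat [2] removed the homogeneity assumption on α. Their main result [2, Theorem 12] concerns bounded sets, and [2, Theorem 15] is its coercive version. For an extension to mixed equilibrium problems, see Chadli et al. [3].

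The proof in [2] shows that the problem is equivalent to an auxiliary one, constructs two KKM mappings, and applies Fan's lemma [4]. That lemma rests on the finite-dimensional KKM theorem, which is classically obtained from Sperner's lemma by passing to a limit. Unbounded sets require a further truncation argument. Semimonotone mappings require a finite-dimensional approximation and the Kakutani–Fan–Glicksberg theorem as well.

In this paper we replace these steps by one open cover and one count. If there is no solution, the constraint set is covered by finitely many open sets, on each of which a single test point violates the inequality. Coercivity simply contributes one of these sets. A parity count on lattice points then gives a contradiction. The count needs no triangulation, boundary condition, induction on dimension, or convergent subsequence. A reader who accepts Brouwer's theorem can replace it by the few lines of Remark 5.

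The underlying ideas are classical. Testing along a short segment is Minty's device [5]. The use of open covers is due to Browder [6], and Lemma 4 is the finite case of his fixed-point theorem. The closest predecessor of our covering argument that we know is Tarafdar's direct treatment of monotone hemicontinuous mappings [7]. Coercivity with respect to a single point goes back to Brézis et al. [8]. The count adapts the path-following method of Cohen [9], Kuhn [10], and van der Laan and Talman [11]; see [12] for unrestricted labellings and [13] for a related proof of Brouwer's theorem by lattice chains. Our contribution is to arrange these ideas into a short, complete proof of the theorem of [2].

## 2. Preliminaries

In Sections 2 and 3, $E$ is a real reflexive Banach space, $K\subset E$ is nonempty, closed, and convex, and $T:K\to E^*$, $\eta:K\times K\to E$, and $\alpha:E\to\mathbb R$ are given. We use three textbook facts:

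- Bounded closed convex subsets of $E$ are weakly compact.
- Convex lower semicontinuous functions on $K$ are weakly lower semicontinuous.
- An open cover of a compact metric space has a Lebesgue number.

*Definition 1* (see [1, 2]). The mapping $T$ is *η-hemicontinuous* if $t\mapsto\langle T(x+t(z-x)),\eta(z,x)\rangle$ is continuous at $0^+$ for all $x,z\in K$. It is *weakly relaxed η-α monotone* if

$$\langle Tx-Ty,\eta(x,y)\rangle\ge\alpha(x-y)\qquad(x,y\in K)\tag{1}$$

and, for every $v\in E$, both $\alpha(tv)$ and $\frac{d}{dt}\alpha(tv)$ tend to $0$ as $t\to0^+$.

*Remark 2.* By L'Hôpital's rule, the two limit conditions give

$$\lim_{t\to0^+}\frac{\alpha(tv)}{t}=0.\tag{2}$$

We use them only through (2).

Let $\mathbb N=\{0,1,2,\dots\}$, and let $e_1,\dots,e_n$ be the unit vectors of $\mathbb N^n$. Suppose that each point of $\mathbb N^n$ has one of the colours $1,\dots,n$. For an $m$-element set $I\subset\{1,\dots,n\}$, an *$I$-chain* is a sequence $(k_0,\dots,k_m)$ in $\mathbb N^n$ such that the coordinates of $k_0$ vanish outside $I$ and the steps $k_r-k_{r-1}$ are the vectors $e_i$, $i\in I$, in some order. The chain is *good* if every colour in $I$ occurs among its terms. In particular, $(0)$ is the only $\emptyset$-chain, and it is good.

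**Lemma 3.** *Every colouring has infinitely many good chains.*

*Proof.* Call a term of a good $I$-chain *spare* if the other $m$ terms carry all the colours in $I$. Either one colour of $I$ is repeated, and there are exactly two spare terms, or one term has a colour $j\notin I$, and it is the only spare term. We define two kinds of moves.

*Extension.* If a colour $j\notin I$ occurs, append $k_m+e_j$. The result is a good $(I\cup\{j\})$-chain whose last term is spare.

*Exchange.* If $m\ge1$, delete a spare term $k_r$, and then

- if $0<r<m$, put $k_{r-1}+k_{r+1}-k_r$ in its place;
- if $r=0$, append $k_m+(k_1-k_0)$;
- if $r=m$, prepend $k_0-(k_m-k_{m-1})$, unless this point has a negative coordinate, in which case add nothing.

An exchange that adds a term gives a different good $I$-chain. The new term is spare, and exchanging it restores the original chain. If an exchange adds nothing, write $k_m-k_{m-1}=e_j$. The remaining terms have $j$th coordinate zero and carry the colours in $I$, so they form a good $(I\setminus\{j\})$-chain whose extension is the original chain. Conversely, every extension is undone by such an exchange.

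Thus the moves fall into mutually inverse pairs. The chain $(0)$ admits one move, and every other good chain admits exactly two. If there were finitely many good chains, the total number of moves would be both even and odd. □

**Lemma 4.** *Let $y_1,\dots,y_n$ be points of a normed space, and let relatively open sets $U_1,\dots,U_n$ cover $P=\operatorname{co}\{y_1,\dots,y_n\}$. Then some $x\in P$ satisfies $x\in\operatorname{co}\{y_i:x\in U_i\}$.*

*Proof.* For nonzero $k\in\mathbb N^n$ with coordinates $k(i)$, put $|k|=\sum_i k(i)$ and $p(k)=\sum_i k(i)y_i/|k|$. Then

$$\|p(k+e_i)-p(k)\|=\frac{\|y_i-p(k)\|}{|k|+1}\le\frac{\operatorname{diam}P}{|k|}.\tag{3}$$

Choose $\delta>0$ such that every open ball of radius $\delta$ in $P$ lies in some $U_i$. Colour each $k\ne0$ with such an index $i$ for the ball centred at $p(k)$, and colour $0$ arbitrarily.

Only finitely many chains start at any one point, so Lemma 3 gives a good $I$-chain with $|k_0|>n\operatorname{diam}P/\delta$. The point $x=p(k_m)$ belongs to $\operatorname{co}\{y_i:i\in I\}$. By (3), $\|x-p(k_r)\|<\delta$ for every $r$. Each $i\in I$ is the colour of some $k_r$, and therefore $x\in U_i$. □

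*Remark 5.* Lemma 4 also follows from Brouwer's theorem, as in [6]. If some $U_i$ equals $P$, take $x=y_i$. Otherwise put $d_i(x)=\operatorname{dist}(x,P\setminus U_i)$ and take a fixed point of the continuous self-map $x\mapsto\sum_i d_i(x)y_i/\sum_i d_i(x)$ of $P$.

## 3. Existence for Weakly Relaxed η-α Monotone Mappings

For a proper convex function $f:K\to\mathbb R\cup\{\infty\}$, let $D$ denote the nonempty convex set on which $f$ is finite. The next statement combines Theorems 12 and 15 of [2].

**Theorem 6.** *Let $K$ be a nonempty closed convex subset of a real reflexive Banach space $E$. Let $T:K\to E^*$ be η-hemicontinuous and weakly relaxed η-α monotone, and let $f:K\to\mathbb R\cup\{\infty\}$ be proper, convex, and lower semicontinuous. Assume that*

(a) *$\eta(x,y)=-\eta(y,x)$ for all $x,y\in K$;*

(b) *$x\mapsto\langle Tz,\eta(x,y)\rangle$ is convex and lower semicontinuous for all $y,z\in K$;*

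(c) *α is weakly lower semicontinuous;*

(d) *$K$ is bounded, or $T$ is weakly η-coercive with respect to $f$, meaning that for some $x_0\in D$ and $R>0$,*

$$\langle Tx,\eta(x_0,x)\rangle+f(x_0)-f(x)<0\qquad(x\in K,\ \|x\|>R).\tag{4}$$

*Then there is $x\in D$ such that*

$$\langle Tx,\eta(y,x)\rangle+f(y)-f(x)\ge0\qquad\text{for all }y\in K.\tag{5}$$

In [2] the point $x_0$ is taken in $K$, but for unbounded $K$ inequality (4) forces $x_0\in D$. For bounded $K$, (4) holds vacuously with any $x_0\in D$ and large $R$. We may therefore assume (4) in both cases.

*Proof.* For $x,z\in K$ and $y\in D$, put

$$h_z(x,y)=\langle Tz,\eta(x,y)\rangle+f(x)-f(y).$$

By (a) and (b), if $x\in D$, then $h_z(x,\cdot)$ is concave on $D$ and vanishes at $x$. Such an $x$ satisfies (5) exactly when $h_x(x,\cdot)\le0$ on $D$. Suppose that there is no solution, and define

$$U(y)=\{x\in K:h_y(x,y)+\alpha(x-y)>0\}\qquad(y\in D).$$

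By (b), (c), and the assumptions on $f$, each $U(y)$ is weakly open in $K$. By (1), $h_x(x,y)>0$ for $x\in U(y)$.

These sets cover $K$. A point outside $D$ belongs to all of them. Given $x\in D$, choose $z\in D$ with $h_x(x,z)>0$, and let $y=x+t(z-x)$ with $0<t<1$. Concavity, η-hemicontinuity, and (2) give

$$\frac{h_y(x,y)+\alpha(x-y)}{t}\ \ge\ h_y(x,z)+\frac{\alpha(t(x-z))}{t}\ \longrightarrow\ h_x(x,z)>0\tag{6}$$

as $t\to0^+$. Hence $x\in U(y)$ for small $t$.

The weakly compact set $C=\{x\in K:\|x\|\le R\}$ is thus covered by finitely many sets $U_i=U(y_i)$, $1\le i<n$. Put $U_n=K\setminus C$ and $y_n=x_0$. The sets $U_1,\dots,U_n$ are norm open in $K$ and cover $K$. Moreover, $h_x(x,y_i)>0$ whenever $x\in U_i$; for $i=n$ this is (4).

Apply Lemma 4 to their intersections with $P=\operatorname{co}\{y_1,\dots,y_n\}\subset D$. We obtain a convex combination $x=\sum_i\lambda_iy_i$ such that $x\in U_i$ whenever $\lambda_i>0$. By concavity,

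$$0=h_x(x,x)\ge\sum_i\lambda_i\,h_x(x,y_i)>0,$$

a contradiction. □

*Remark 7.* If $\alpha(tv)=t^p\alpha(v)$ for $t>0$, with $p>1$, then the limit conditions of Definition 1 hold. Theorem 6 therefore covers the relaxed η-α monotone mappings of [1].

*Remark 8.* Some argument of the strength of Lemma 4 is unavoidable, because the bounded case of Theorem 6 implies Brouwer's theorem. Let $g$ be an $L$-Lipschitz self-map of a closed Euclidean ball $K$. The hypotheses hold with $Tx=x-g(x)$, $\eta(x,y)=x-y$, $\alpha(v)=-L\|v\|^2$, and $f=0$. Taking $y=g(x)$ in (5) gives $g(x)=x$. The case of continuous $g$ follows by uniform approximation and compactness.

## 4. Existence for Weakly Relaxed η-α Semimonotone Mappings

Now let $E$ be any real Banach space, and let $K\subset E^{**}$ be nonempty and convex. Fix $\eta:K\times K\to E^{**}$ and $\alpha:E^{**}\to\mathbb R$. Definition 1 is read with the pairing between $E^*$ and $E^{**}$.

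*Definition 9* (see [2]). A mapping $A:K\times K\to E^*$ is *weakly relaxed η-α semimonotone* if each $A(u,\cdot)$ is weakly relaxed η-α monotone and each $A(\cdot,v)$ is continuous from the weak* topology to the norm topology.

The ranges of $A$ and η are interchanged in the printed text of [2]; we use those indicated by its Definition 19(b). The topology also needs care, since [2, Theorem 21] fails if "closed" means norm closed.

*Example 10.* Let $E=c_0$, and let $K$ be the closed unit ball of $c_0$, viewed in $E^{**}=\ell^\infty$. Take $A\equiv a=(2^{-j})_{j\ge1}\in\ell^1$, $\eta(x,y)=x-y$, $\alpha=0$, and $f=0$. A solution of (7) below would minimize $\langle a,\cdot\rangle$ on $K$. The infimum is $-1$, and no sequence in $K$ attains it.

We therefore state the result with weak* hypotheses. We also assume a boundedness property of η, not listed in [2], to justify a passage to the limit.

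**Theorem 11.** *Let $K\subset E^{**}$ be nonempty, convex, and weak\* closed. Let $A$ be weakly relaxed η-α semimonotone, with each $A(u,\cdot)$ η-hemicontinuous. Let $f:K\to\mathbb R\cup\{\infty\}$ be proper, convex, and weak\* lower semicontinuous, with domain $D$. Assume that*

(a) *$\eta(x,y)=-\eta(y,x)$ for all $x,y\in K$, and each $\eta(\cdot,y)$ is bounded on bounded sets;*

(b) *$x\mapsto\langle A(z,w),\eta(x,y)\rangle$ is convex and weak\* lower semicontinuous for all $y,z,w\in K$;*

(c) *α is weak\* lower semicontinuous or convex;*

(d) *$K$ is bounded, or (4) holds for some $x_0\in D$ and $R>0$ with $A(x,x)$ in place of $Tx$.*

*Then there is $x\in D$ such that*

$$\langle A(x,x),\eta(y,x)\rangle+f(y)-f(x)\ge0\qquad\text{for all }y\in K.\tag{7}$$

*Proof.* If α is convex, it is continuous on lines, so (2) gives $\alpha(0)=0$ and $\alpha(v)\ge\alpha(tv)/t\to0$. We may then replace α by $0$. Thus we can assume that α is weak* lower semicontinuous.

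Repeat the proof of Theorem 6 with

$$h_z(x,y)=\langle A(x,z),\eta(x,y)\rangle+f(x)-f(y).$$

The concavity of $h_z(x,\cdot)$, the inequality $h_x(x,y)>0$ for $x\in U(y)$, and (6) each concern a fixed $x$. They follow as before with $T=A(x,\cdot)$. The set $C$ is weak* compact by the Banach–Alaoglu theorem.

Openness of $U(y)$ is needed only relative to the bounded sets $C$ and $P$. If a bounded net $(x_\beta)$ in $K$ converges weak* to $x$, then (a) and the continuity of $A(\cdot,y)$ give

$$\langle A(x_\beta,y)-A(x,y),\eta(x_\beta,y)\rangle\longrightarrow0.$$

By (b) and the lower semicontinuity of $f$, we obtain $\liminf_\beta h_y(x_\beta,y)\ge h_y(x,y)$. Hence $U(y)$ meets $C$ and $P$ in relatively weak* open sets, and the rest of the proof is unchanged. □

*Remark 12.* With the stated changes of hypotheses, Theorem 11 gives the conclusions of Theorems 21 and 22 of [2]. It needs only η-hemicontinuity in place of finite-dimensional continuity. These changes concern this section alone; Theorem 6 has no assumptions beyond those of [2].
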